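\documentclass[12pt]{article}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newcommand{\R}{{\mathbb R}}
\newcommand{\E}{{\mathbb E}}
\newcommand{\ten}[1]{\boldsymbol{\mathcal{#1}}}
\newcommand{\bA}{\ten A}\newcommand{\bB}{\ten B}\newcommand{\bC}{\ten C}
\newcommand{\bE}{\ten E}\newcommand{\bG}{\ten G}\newcommand{\bH}{\ten H}
\newcommand{\bK}{\ten K}\newcommand{\bR}{\ten R}\newcommand{\bT}{\ten T}
\newcommand{\bW}{\ten W}\newcommand{\bX}{\ten X}\newcommand{\bY}{\ten Y}
\newcommand{\bZ}{\ten Z}
\newcommand{\calS}{\mathcal S}\newcommand{\calM}{\mathcal M}\newcommand{\calU}{\mathcal U}
\newcommand{\lb}{\langle}\newcommand{\rb}{\rangle}
\newcommand{\trans}{^{\top}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Sp}{{\rm sp}}\newcommand{\tr}{{\rm tr}}\newcommand{\clip}{{\rm clip}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
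\newtheorem{corollary}[theorem]{Corollary}

\begin{document}

\begin{center}
{\Large\bf Convex Tensor Completion at the Degrees of Freedom}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
\noindent We consider the exact recovery of a tensor of low multilinear rank from randomly chosen entries. A tensor of order $N$, side $p$ and ranks $r$ has about $rp+r^N$ degrees of freedom. The standard benchmark for exact convex completion asks instead for $r^{(N-1)/2}p^{3/2}+r^{N-1}p$ entries, up to logarithms. We show that two familiar families of relaxations cannot close this gap, and we introduce a norm which does. For any core and random singular subspaces, minimizing this norm recovers the tensor from as many entries as it has degrees of freedom, up to a factor polylogarithmic in the dimension and the condition number. The result holds for all dimensions and ranks and every fixed order, and no estimator can improve on it by more than this factor. It concerns sample size only: we give no efficient algorithm for the norm.
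\end{abstract}

\section{Introduction}

A central fact about matrix completion is that convex relaxation costs almost nothing in sample size. A $p\times p$ matrix of rank $r$ has about $rp$ degrees of freedom, and if it is incoherent, trace norm minimization recovers it from that many random entries up to logarithmic factors \cite{CR,CT,Gross,Recht}. A single logarithm is now known to suffice \cite{Hariri,Yan}. A tensor of order $N$ and side $p$ whose matricizations have rank $r$ has about $rp+r^N$ degrees of freedom. This paper asks whether some convex regularizer completes it from that many entries.

The first candidate was the average of the trace norms of the matricizations \cite{Gandy,Liu}. Romera-Paredes and Pontil \cite{RP} showed that this is not the convex envelope of the average rank, and proposed a relaxation on the Euclidean ball. Mu, Huang, Wright and Goldfarb \cite{Mu} proved that the tensor trace norm needs of order $rp^{N-1}$ Gaussian measurements, while a nonconvex program needs only $O(rp+r^N)$. The closest work to ours is by Yuan and Zhang \cite{YZ1,YZ2}, whose incoherent nuclear norm achieves exact completion from
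\begin{equation}\label{eq:YZ}
O\big((r^{(N-1)/2}p^{3/2}+r^{N-1}p)\log^2p\big)
\end{equation}
entries. For bounded rank, a nearly linear number of entries is known to give approximate recovery by a convex program \cite{GPY} and to identify a generic tensor \cite{HT}. Polynomial time methods for third order tensors \cite{BM,PS,XY} use about $p^{3/2}$ entries or more, and Barak and Moitra \cite{BM} give evidence of a computational barrier at that level.

We answer the question affirmatively. We construct a norm, independent of the sample, which exactly completes an incoherent tensor from $rp+r^N$ entries, up to a factor polylogarithmic in $p$ and in the condition number. This improves both terms of \eqref{eq:YZ}. For example, when $r=p^{1/(N-1)}$ the sample size drops from about $p^2$ to about $p^{N/(N-1)}$. Our incoherence condition is stronger than a bound on the coherence of the singular subspaces, as it must be for such a result. It holds with high probability for every core when the subspaces are random. We also show why a new norm is needed. Rotation invariant regularizers, including that of \cite{RP}, need $p^{N/2}$ entries, and the norms of \cite{YZ1,YZ2} can need $r^{N-1}p$. As in \cite{GPY,YZ1,YZ2}, our guarantee is statistical, and we do not claim that the norm can be evaluated efficiently.

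The regularizer is an atomic norm \cite{CRPW}. As with the $k$-support norm \cite{AFS}, its atoms are as complex as the target, rather than of rank one. We build a dual certificate by the golfing scheme of Gross \cite{Gross}. The main difficulty is to bound the certificate on all atoms at once, at a cost proportional to their distance from the target. We separate small entries from large ones, following Kahn and Szemer\'edi \cite{FKS}, see also \cite{KMO}. We then count the large sampled entries by perturbing the Tucker factors with Gaussian noise, whose variance is matched to the size of the entries being counted. Gaussian perturbation is a standard device in PAC-Bayesian analysis \cite{Catoni,LST,Zhiv}.

Section \ref{sec:pre} sets up the problem. Section \ref{sec:alt} gives the two obstructions, the new norm and the main theorem. Section \ref{sec:geo} describes the geometry of the atoms, and Section \ref{sec:rec} completes the proof. Section \ref{sec:con} lists some open questions. The standard inequalities we use are stated in the appendix.

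\section{Preliminaries}
\label{sec:pre}

We write $[k]=\{1,\dots,k\}$. Fix an order $N\ge2$, dimensions $p_n\ge2$ and rank bounds $r_n\in[p_n]$, and let
$$
D=\prod_{n=1}^Np_n,\qquad d=\prod_{n=1}^Nr_n+\sum_{n=1}^Nr_np_n,\qquad p_S=\prod_{n\in S}p_n\quad(S\subseteq[N]).
$$
Thus $D$ counts the entries of a tensor and $d$ counts the parameters of a Tucker decomposition. The letters $C,c$ denote positive constants which depend only on $N$ and may change from line to line.

The mode-$n$ matricization of $\bW\in\R^{p_1\times\cdots\times p_N}$ is the matrix $W_{(n)}$ whose columns are the mode-$n$ fibers. The tensor $\bW\times_nM$ has mode-$n$ matricization $MW_{(n)}$. Products in different modes commute, and $\bW\times_{n\in S}M_n$ applies one in each mode of $S$. An \emph{$S$-slice} is obtained by fixing the indices in $S$, so there are $p_S$ of them. We write $\|\cdot\|_2$, $\|\cdot\|_{\max}$, $\|\cdot\|_\Sp$ and $\|\cdot\|_\tr$ for the Euclidean, entrywise maximum, spectral and trace norms. The standard basis tensors are $e_\omega$, and $P^\perp=I-P$ for an orthogonal projection $P$. The \emph{condition number} of $\bW\ne0$ is $\|\bW\|_2$ divided by the smallest nonzero singular value of any of its matricizations.

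We observe a target $\bT$ at independent uniform positions $\omega_1,\dots,\omega_m$ and, for a convex regularizer $\Omega$, solve
\begin{equation}\label{eq:prog}
\min\big\{\Omega(\bW):\ \bW_{\omega_j}=\bT_{\omega_j},\ j\in[m]\big\}.
\end{equation}
We say that $\Omega$ \emph{recovers} $\bT$ if $\bT$ is the unique solution.

Our main example extends the \emph{random orthogonal model} of \cite{CR}. Here $\bT=\bC\times_{n\in[N]}U_n$, where $\bC\in\R^{r_1\times\cdots\times r_N}$ is any fixed nonzero core, and the $U_n\in\R^{p_n\times r_n}$ are independent uniformly distributed matrices with orthonormal columns. In this model no method can use much fewer than $d$ entries.

\begin{lemma}\label{lem:count}
Suppose that some core with matricizations of ranks $r_1,\dots,r_N$ has condition number less than $\kappa$. If $m<d/(N+1)$, then for every measurable estimator there is a core of condition number at most $\kappa$ for which the estimator equals $\bT$ with probability zero.
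\end{lemma}
\begin{proof}
Pad the given core with zeros to obtain $\bT^0\in\R^{p_1\times\cdots\times p_N}$. It lies in the space of all padded cores, of dimension $\prod_nr_n$, and in each space $\{\bT^0\times_nM:M\in\R^{p_n\times p_n}\}$, of dimension $r_np_n$. One of these spaces has dimension greater than $m$. On a small ball around $\bT^0$ in that space, the ranks are $r_1,\dots,r_N$ and the condition number is at most $\kappa$.

Draw a point uniformly from the ball and apply an independent uniform orthogonal matrix in each mode. Even given these matrices and the sample positions, $m$ linear measurements leave a conditional law without atoms. The estimator therefore succeeds with probability zero. The target follows a mixture of random orthogonal models, so Fubini's theorem gives the claim.
\end{proof}

\section{A Relaxation with Low Rank Atoms}
\label{sec:alt}

We first identify what holds back the existing relaxations. Call $\Omega$ \emph{rotation invariant} if $\Omega(\bW\times_nO)=\Omega(\bW)$ for every $n$ and every orthogonal matrix $O$. Examples are the tensor trace norm, the regularizers of \cite{Mu,RP,YZ1}, and the exact convex envelope of the average rank on a Euclidean ball.

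\begin{proposition}\label{prop:inv}
A rotation invariant convex regularizer recovers any given rank one tensor with probability at most $m/\sqrt D$.
\end{proposition}
\begin{proof}
Since $\E|\bT_{\omega_j}|\le\|\bT\|_2/\sqrt D$, we have $\sum_j|\bT_{\omega_j}|<\|\bT\|_2$ with probability at least $1-m/\sqrt D$. On this event, let $\bW$ agree with $\bT$ on the sample and vanish elsewhere. Then $\bW\neq\bT$, and $\bW$ is a convex combination of the tensors $\pm\|\bT\|_2e_\omega$. These are all rotations of $\bT$, so $\Omega(\bW)\le\Omega(\bT)$.
\end{proof}

The \emph{atomic norm} of a bounded, symmetric, spanning set $\calU$ is
$$
\|\bW\|_{\calU}=\inf\Big\{\sum_ic_i:\ \bW=\sum_ic_i\bA_i,\ c_i\ge0,\ \bA_i\in\calU\Big\}.
$$
The norm of \cite{YZ2} gives up rotation invariance, but its atoms still have rank one. When its parameters match the coherence of the target, it satisfies the hypothesis of the next result. Recall that the CP rank of a tensor is the least number of rank one tensors which sum to it.

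\begin{proposition}\label{prop:one}
Consider the random orthogonal model with $p_n=p$, $r_n=r$ and a core of CP rank $R\le p-r$. Let $\calU$, which may depend on the $U_n$, consist of rank one tensors of Euclidean norm at most one. Suppose it contains $x\otimes U_2c_2\otimes\cdots\otimes U_Nc_N$ for all unit vectors $x,c_2,\dots,c_N$. Then $\|\cdot\|_\calU$ recovers $\bT$ with probability at most $m/(pR)+NR^2/p$.
\end{proposition}
\begin{proof}
Fix a decomposition $\bC=\sum_k\lambda_k\,c_1^k\otimes\cdots\otimes c_N^k$ with unit vectors, $\lambda_k>0$ and $\sum_k\lambda_k$ minimal. Then $\|\bT\|_\calU=\sum_k\lambda_k$. If $\bT$ solves \eqref{eq:prog}, duality gives a tensor $\bY$ supported on the sample, with $\lb\bY,\cdot\rb\le1$ on $\calU$ and $\lb\bY,\bT\rb=\sum_k\lambda_k$. Hence, for each $k$, contracting $\bY$ with $U_2c_2^k,\dots,U_Nc_N^k$ gives exactly $U_1c_1^k$.

Let $u_{n,i}$ be row $i$ of $U_n$ and let $w(x_2,\dots,x_N)=(\prod_{n\ge2}\lb x_n,c_n^k\rb)_k$. Taking first coordinates shows that $v=(\lb u_{1,1},c_1^k\rb)_k$ lies in the span of the vectors $w(u_{2,i_2},\dots,u_{N,i_N})$, where $(1,i_2,\dots,i_N)$ ranges over the sample. Almost surely $v\ne0$.

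The values of $w$ span a space of the same dimension as the tensors $c_2^k\otimes\cdots\otimes c_N^k$. This dimension is at least $R$, because a basis chosen among these tensors gives a rank one decomposition of $\bC$. So for $j<R$, the vector $v$ and $j$ values of $w$ are linearly independent for some choice of arguments, and hence for almost every choice.

With probability at least $1-m/(pR)-NR^2/p$, fewer than $R$ samples have first index $1$ and no two of them share another index. The rows involved are then distinct and independent of $v$. They have a joint density, since they include at most $p-r$ rows of each $U_n$. On this event $\bY$ almost surely does not exist.
\end{proof}

Counting parameters shows that a generic core has $R\ge r^{N-1}/N$. So when $r^{N-1}=o(\sqrt p)$, such norms need of order $r^{N-1}p$ entries. We therefore give up both rotation invariance and rank one atoms.

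For a tensor $\bA$ let $\Sigma_n(\bA)=(A_{(n)}A_{(n)}\trans)^{1/2}$. For $t\in(0,\infty]^N$ define the truncation
$$
\bA[t]=\bA\times_{n\in[N]}\mathbf 1\{\Sigma_n(\bA)\le t_n\},
$$
where the indicator denotes a spectral projection. We call $\bA$ \emph{$\mu$-incoherent} if, for all $t$ and $S$, every $S$-slice of $\bA[t]$ has squared norm at most $\mu\|\bA[t]\|_2^2/p_S$. That is, no slice carries more than $\mu$ times the average.

Incoherence of the column spaces alone would not be enough. Split $[p]$ into $r$ equal blocks $I_a$ and consider $\sum_ax_a\otimes\mathbf 1_{I_a}\otimes\cdots\otimes\mathbf 1_{I_a}$, where $x_a$ is a sign vector on $I_a$. The column spaces are perfectly incoherent, yet each sign affects only a fraction $1/(r^{N-1}p)$ of the entries. The next lemma shows that such examples are exceptional.

\begin{lemma}\label{lem:haar}
In the random orthogonal model with any core, $\bT$ is $C\ln^ND$-incoherent with probability at least $1-1/D$.
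\end{lemma}
\begin{proof}
We have $\bT[t]=\bC[t]\times_{n\in[N]}U_n$. A row $u$ of $U_n$ consists of $r_n$ coordinates of a uniform unit vector in $\R^{p_n}$. By Minkowski's inequality, $(\E\|Mu\|_2^{2q})^{1/q}\le2q\|M\|_2^2/p_n$ for every fixed matrix $M$ and integer $q\ge1$. Applying this in each mode of $S$ shows that the squared norm of an $S$-slice of $\bT[t]$ has $L_q$ norm at most $(2q)^N\|\bC[t]\|_2^2/p_S$. There are at most $2^ND$ distinct truncations, each with at most $2^ND$ slices. Markov's inequality with $q=\lceil C\ln D\rceil$ and a union bound finish the proof.
\end{proof}

Fix $\mu\in[1,D]$ and $\kappa\ge1$. The upper limit on $\mu$ is harmless, since every tensor is $D$-incoherent. Let $\calM$ be the set of nonzero $\mu$-incoherent tensors which have condition number at most $\kappa$ and mode-$n$ rank at most $r_n$ for every $n$. Put
$$
\ell=\ln(\kappa D),\qquad\gamma=1+\frac1\ell\in(1,2),\qquad\Phi(\bA)=\sum_{n=1}^N\frac1{\sqrt{r_n}}\sum_a\sigma_a(A_{(n)})^\gamma ,
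$$
where the $\sigma_a$ are singular values. The function $\Phi$ is a weighted tensor trace norm with a little curvature added. From now on an \emph{atom} is a tensor $\bA\in\calM$ with $\Phi(\bA)=1$, and our regularizer $\Omega$ is the atomic norm of the set of atoms. The atoms are bounded and symmetric. They span the whole space, because $\calM$ contains every rank one sign tensor. We can now state the main result.

\begin{theorem}\label{thm:main}
Let $\bT\in\calM$. If
$$
m\ \ge\ C\mu^N\Big(\sum_{n=1}^Nr_np_n+\prod_{n=1}^Nr_n\Big)\ln^{2N+9}(\kappa D),
$$
then $\Omega$ recovers $\bT$ with probability at least $1-1/D$.
\end{theorem}

Lemma \ref{lem:haar} gives the following consequence, which by Lemma \ref{lem:count} is optimal up to the logarithmic factor.

\begin{corollary}
Take $\mu=\min\{D,C\ln^ND\}$. In the random orthogonal model with any core of condition number at most $\kappa$, the norm $\Omega$ recovers $\bT$ with probability at least $1-2/D$ as soon as $m\ge Cd\ln^{N^2+2N+9}(\kappa D)$.
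\end{corollary}

The next two sections prove Theorem \ref{thm:main}. By scaling, we assume throughout that $\bT$ is an atom.

\section{Geometry of the Atoms}
\label{sec:geo}

This section is deterministic. We describe the component of an arbitrary atom which is normal to the tangent space at $\bT$.

Let $P_n$ and $Q_n$ project onto the column space and the row space of $T_{(n)}$. Let $P_{-n}=\bigotimes_{k\ne n}P_k$, so that $Q_n\preceq P_{-n}$. Define orthogonal projections on tensors by
$$
\Gamma_0\bW=\bW\times_{n\in[N]}P_n,\qquad(\Gamma_n\bW)_{(n)}=P_n^\perp W_{(n)}P_{-n},\qquad(\Pi_n\bW)_{(n)}=P_n^\perp W_{(n)}Q_n .
$$
The ranges of $\Gamma_0,\dots,\Gamma_N$ are mutually orthogonal. Hence $\Gamma=\Gamma_0+\sum_{n\ge1}\Gamma_n$ and $\Pi=\Gamma_0+\sum_{n\ge1}\Pi_n$ are orthogonal projections too. The analysis of \cite{YZ2} uses $\Gamma$, which has rank about $r^{N-1}p$. Our certificate will be prescribed only on the range of $\Pi$, whose dimension is at most $d$.

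Finally, let $\bG=\nabla\Phi(\bT)$, and for an atom $\bA$ let
$$
\delta(\bA)=\Phi(\bA)-\Phi(\bT)-\lb\bG,\bA-\bT\rb=\gamma-\lb\bG,\bA\rb\ \ge0 .
$$
Here we used Euler's identity $\lb\bG,\bT\rb=\gamma$.

\begin{lemma}\label{lem:basic}
{\rm(a)} For every atom $\bA$, the nonzero singular values of $A_{(n)}$ lie in $[1/(N\kappa),\sqrt{r_n}]$.
{\rm(b)} We have $(P_n)_{ii}\le\mu r_n/p_n$ and $\|\Pi e_\omega\|_2^2\le\mu^Nd/D$ for all $n,i,\omega$.
{\rm(c)} We have $\Pi\bG=\bG$ and $\|\bG\|_{\max}\le C\ell\sqrt{\mu/D}$.
\end{lemma}
\begin{proof}
The upper bound in (a) follows from $\Phi(\bA)=1$. H\"older's inequality gives $\Phi(\bA)\le N\|\bA\|_2^\gamma$. Thus $\|\bA\|_2\ge1/N$, which gives the lower bound.

Let $T_{(n)}=\sum_a\sigma_au_av_a\trans$ be a singular value decomposition with all $\sigma_a>0$. Incoherence of the truncation in mode $n$ alone gives
$$
\sum_{\sigma_a\le t}\sigma_a^2u_a(i)^2\le\frac\mu{p_n}\sum_{\sigma_a\le t}\sigma_a^2 .
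$$
Integrating against $2t^{-3}dt$ yields $(P_n)_{ii}\le\mu r_n/p_n$. The same argument for the columns bounds the diagonal of $Q_n$ by $\mu r_np_n/D$. Summing over the components of $\Pi$ proves (b).

The term of $\bG$ which comes from mode $n$ has matricization
$$
\frac\gamma{\sqrt{r_n}}\sum_a\sigma_a^{\gamma-1}u_av_a\trans=\frac{\gamma(2-\gamma)}{\sqrt{r_n}}\int_{1/(N\kappa)}^\infty t^{\gamma-3}\sum_{\sigma_a\le t}\sigma_au_av_a\trans\,dt .
$$
It lies in the range of $\Gamma_0$. By incoherence and (a), the inner sum has entries at most $\sqrt{\mu r_n/D}\min\{t,\sqrt{r_n}\}$ in absolute value. Since $t^{\gamma-1}\le e$ for $t\le\sqrt{r_n}$, integrating proves (c).
\end{proof}

\subsection{Decomposition into Scales}

Let $\clip_t(M)$ be the matrix obtained from $M$ by replacing each singular value $\sigma$ by $\min\{\sigma,t\}$. The next lemma shows that $\delta$ controls the distance to the target at every relevant scale. This is the reason for our choice of $\gamma$.

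\begin{lemma}\label{lem:curv}
Let $\bA$ be an atom, let $A_{(n)}=\sum_a\sigma_au_av_a\trans$ be a singular value decomposition, and let $t\ge1/(2N\kappa D)$. Then
\begin{align}
\|\clip_t(A_{(n)})-\clip_t(T_{(n)})\|_2^2&\le C\ell\sqrt{r_n}\,t\,\delta(\bA),\label{eq:clip}\\
\sum_{\sigma_a>t/2}\big(\|P_n^\perp u_a\|_2^2+\|Q_n^\perp v_a\|_2^2\big)&\le C\ell\sqrt{r_n}\,\delta(\bA)/t,\label{eq:angle}\\
\|P_n^\perp A_{(n)}Q_n^\perp\|_\tr&\le C\ell^2\sqrt{r_n}\,\delta(\bA).\label{eq:nuc}
\end{align}
\end{lemma}
\begin{proof}
Let $\rho(x)=\frac12x^2-\frac12(|x|-t)_+^2$ and $\Upsilon(M)=\sum_a\rho(\sigma_a(M))$. The function $\Upsilon$ is convex, and its gradient is $\clip_t$, the Euclidean projection onto a spectral ball. This gradient is $1$-Lipschitz. By \cite[Thm.~2.1.5]{Nesterov}, the Bregman divergence of $\Upsilon$ between $A_{(n)}$ and $T_{(n)}$ is therefore at least half the left side of \eqref{eq:clip}.

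The even function $|x|^\gamma-\ell^{-1}t^{\gamma-2}\rho(x)$ is convex. By (A1) in the appendix, so is
$$
\Phi(\bW)-r_n^{-1/2}\ell^{-1}t^{\gamma-2}\Upsilon(W_{(n)}).
$$
Its Bregman divergence is thus nonnegative. Since $t^{\gamma-1}\ge c$, this proves \eqref{eq:clip}.

Multiplying by $P_n^\perp$ on the left, or by $Q_n^\perp$ on the right, annihilates $\clip_t(T_{(n)})$. This gives \eqref{eq:angle}. The left side of \eqref{eq:nuc} is at most $\sum_a\sigma_a\|P_n^\perp u_a\|_2\|Q_n^\perp v_a\|_2$. Group the nonzero singular values into at most $C\ell$ intervals $(t/2,t]$ and apply \eqref{eq:angle} to each group.
\end{proof}

A \emph{scale} is a power of two in $[1/(2N\kappa),2D]$. There are at most $C\ell$ scales.

\begin{lemma}\label{lem:pieces}
Every atom has a decomposition $\bA=2^{N+2}\sum_\tau\tau\bA_\tau$ over the scales, depending only on $\bA$, with the following properties.
\begin{itemize}
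\item[\rm(a)] $\|\bA_\tau\|_2\le1$, and every $S$-slice of $\bA_\tau$ has squared norm at most $\mu/p_S$.
\item[\rm(b)] The mode-$n$ fibers of $\bA_\tau$ lie in the span of the left singular vectors of $A_{(n)}$ whose singular values exceed $\tau/(2\sqrt{r_n})$.
\item[\rm(c)] $\|\bA_\tau-\bT_\tau\|_2^2\le C\ell\,\delta(\bA)/\tau$.
\end{itemize}
\end{lemma}
\begin{proof}
Let $\psi$ equal $1$ on $[0,\frac12]$, equal $0$ on $[1,\infty)$, and be linear in between. For $\tau\ge1/(2N\kappa)$ put $t_n=\tau/\sqrt{r_n}$ and $M_n(\bA)=\psi(\Sigma_n(\bA)/t_n)$. Define $\bK_S(\bA)=\bA\times_{n\in S}M_n(\bA)$ and
$$
\bR_\tau(\bA)=\bA-\bA\times_{n\in[N]}(I-M_n(\bA))=\sum_{S\ne\emptyset}(-1)^{|S|+1}\bK_S(\bA).
$$
Set $\bA_\tau=(\bR_{2\tau}(\bA)-\bR_\tau(\bA))/(2^{N+2}\tau)$. By Lemma \ref{lem:basic}(a), $\bR_\tau(\bA)=0$ at the smallest scale and $\bR_{2\tau}(\bA)=\bA$ at the largest. So the sum telescopes to $\bA$. Property (b) follows from the first formula for $\bR_\tau$.

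Each $\bK_S(\bA)$ is an average of truncations $\bA[t']$ with $t_n'\le t_n$ for $n\in S$. For $S\ne\emptyset$ these have Euclidean norm at most $\tau$. Incoherence and the triangle inequality give (a).

For (c), let $\zeta^2=\ell\tau\delta(\bA)$. It suffices to prove
\begin{equation}\label{eq:KS}
\|\bK_S(\bA)-\bK_S(\bT)\|_2\le C\zeta\qquad(S\ne\emptyset).
\end{equation}
The functions $\psi(\sigma/t_n)$ and $\sigma\psi(\sigma/t_n)$ are unchanged when $\sigma$ is replaced by $\min\{\sigma,t_n\}$. Their Lipschitz constants are $2/t_n$ and $2$. So (A1) and \eqref{eq:clip} give \eqref{eq:KS} for $|S|=1$. They also show that $\Delta_n=M_n(\bA)-M_n(\bT)$ satisfies $\|\Delta_n\|_2\le C\zeta/t_n$.

We continue by induction on $|S|$. Take distinct $n,k\in S$ and let
$$
\bX=\bK_{S\setminus n}(\bT)\times_n\Delta_n,\qquad\bY=\bK_{S\setminus k}(\bT)\times_k\Delta_k .
$$
By the induction hypothesis, $\bK_S(\bA)-\bK_S(\bT)$ is within $C\zeta$ of both $\bX$ and $\bY$. The matrices $\Delta_n$ and $\Delta_k$ are symmetric and act in different modes, so they can be exchanged:
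$$
\lb\bX,\bY\rb=\big\lb\bK_{S\setminus n}(\bT)\times_k\Delta_k,\ \bK_{S\setminus k}(\bT)\times_n\Delta_n\big\rb\le t_k\|\Delta_k\|_2\;t_n\|\Delta_n\|_2\le C\zeta^2 .
$$
Here we used that the mode-$k$ matricization of $\bK_{S'}(\bT)$ has spectral norm at most $t_k$ whenever $k\in S'$. It follows that $\|\bX\|_2^2\le\|\bX-\bY\|_2^2+2\lb\bX,\bY\rb\le C\zeta^2$, which proves \eqref{eq:KS}.
\end{proof}

\subsection{Tucker Coordinates at One Scale}

From now on, $U_n\in\R^{p_n\times r_n}$ is an orthonormal basis of the range of $P_n$, padded with zero columns if necessary. Fix a scale $\tau$ and let $\bC=\bT_\tau\times_{n\in[N]}U_n\trans$. A parameter $\theta=(\bB_0,B_1,\dots,B_N)\in\R^d$ consists of perturbations of this core and these factors. Define
\begin{align*}
F(\theta)&=(\bC+\bB_0)\times_{n\in[N]}(U_n+B_n),\qquad H(\theta)=F(\theta)-F(0)-F'(0)\theta,\\
\Theta(\theta)&=\|\bB_0\|_2^2+\sum_{n=1}^N\Big(\frac{\|B_n\|_2^2}{r_n}+\|\bC\times_nB_n\|_2^2\Big).
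\end{align*}
Thus $F(0)=\bT_\tau$, the map $H$ is the nonlinear remainder, and $\Theta$ is a positive definite quadratic form. We add a subscript $\tau$ when the scale varies. Call $\theta$ \emph{admissible} if $\|\bB_0\|_2\le2$ and $\|B_n\|_\Sp\le2$ for all $n$. In that case $\Theta(\theta)\le C$.

The map $H$ is affine in each block, and it vanishes when $B_1=\dots=B_N=0$. Adding a matrix $E$ to $B_n$ adds $\Psi_n(\theta)\times_nE$ to $H$, where
$$
\Psi_n(\theta)=(\bC+\bB_0)\times_{k\ne n}(U_k+B_k)-\bC\times_{k\ne n}U_k .
$$
For admissible $\theta$, changing one block at a time gives
\begin{equation}\label{eq:Psi}
\|\Psi_n(\theta)\|_2\le3^N\Big(\|\bB_0\|_2+\sum_k\|\bC\times_kB_k\|_2\Big)\le C\sqrt{\Theta(\theta)} .
\end{equation}

\begin{lemma}\label{lem:param}
For every atom $\bA$ there is an admissible $\theta$ with $F(\theta)=\bA_\tau$ and $\Theta(\theta)\le C\ell\,\delta(\bA)/\tau$.
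\end{lemma}
\begin{proof}
Let the columns of $V_n$ be the singular vectors in Lemma \ref{lem:pieces}(b). There are at most $r_n$ of them, so we have a polar decomposition $U_n\trans V_n=J_n\Lambda_n$ with $J_n\trans J_n=I$ and $\Lambda_n=(V_n\trans P_nV_n)^{1/2}$. Put
$$
B_n=(V_n-U_nJ_n)J_n\trans,\qquad\bC'=\bA_\tau\times_{n\in[N]}J_nV_n\trans,\qquad\bB_0=\bC'-\bC .
$$
Then $(U_n+B_n)J_n=V_n$, so $F(\theta)=\bA_\tau$. Moreover,
$$
(V_n-U_nJ_n)\trans(V_n-U_nJ_n)\preceq2(I-\Lambda_n)\preceq2(I-\Lambda_n^2)=2V_n\trans P_n^\perp V_n .
$$
Since both cores have norm at most one, $\theta$ is admissible. By \eqref{eq:angle} with $t=\tau/\sqrt{r_n}$, we also have $\|B_n\|_2^2\le C\ell r_n\delta(\bA)/\tau$.

For $x$ in the range of $V_n$,
$$
\|B_nJ_nV_n\trans x\|_2\le\sqrt2\,\|P_n^\perp x\|_2,\qquad\|(J_nV_n\trans-U_n\trans)x\|_2=\|(I-\Lambda_n)V_n\trans x\|_2\le\|P_n^\perp x\|_2 .
$$
Apply these bounds to the fibers of $\bA_\tau$, noting that $\|\bA_\tau\times_nP_n^\perp\|_2\le\|\bA_\tau-\bT_\tau\|_2$. They show that $\|\bC'\times_nB_n\|_2$ and $\|\bB_0\|_2$ are at most $C\|\bA_\tau-\bT_\tau\|_2$. The same then holds for $\|\bC\times_nB_n\|_2$, and Lemma \ref{lem:pieces}(c) completes the proof.
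\end{proof}

These lemmas combine into the following description of the normal component.

\begin{proposition}\label{prop:struct}
For every atom $\bA$ we can write
$$
\Pi^\perp\bA=2^{N+2}\sum_\tau\tau H_\tau(\theta_\tau)+\sum_{n=1}^N\bE^n .
$$
Here each $\theta_\tau$ is admissible with $\|F_\tau(\theta_\tau)\|_{\max}\le\sqrt{\mu/D}$, and
$$
\sum_\tau\tau\,\Theta_\tau(\theta_\tau)\le C\ell^2\delta(\bA),\qquad E^n_{(n)}=E^n_{(n)}P_{-n},\qquad\|E^n_{(n)}\|_\tr\le C\ell^2\sqrt{r_n}\,\delta(\bA).
$$
In addition, $\|\Pi^\perp\bA\|_2\le C\ell^2\sqrt D\,\delta(\bA)$.
\end{proposition}
\begin{proof}
Take $\theta_\tau$ from Lemma \ref{lem:param}. The claims about $\theta_\tau$ follow from that lemma and Lemma \ref{lem:pieces}(a).

Fix a scale and write $\bH=H_\tau(\theta_\tau)$ and $\Theta=\Theta_\tau(\theta_\tau)$. Switch on $B_1,\dots,B_N$ one at a time, and use \eqref{eq:Psi} with $\|MM'\|_\tr\le\|M\|_2\|M'\|_2$. This gives $\bH=\sum_n\bH^n$ with $\|H^n_{(n)}\|_\tr\le C\sqrt{r_n}\,\Theta$. Also $\bH\times_nP_n^\perp=\Psi_n(\theta_\tau)\times_nP_n^\perp B_n$, so $\|P_n^\perp H_{(n)}\|_\tr$ obeys the same bound. Since $F(0)+F'(0)\theta_\tau$ lies in the range of $\Gamma$,
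$$
\Gamma^\perp\bA_\tau=\Gamma^\perp\bH=\bH-\sum_{n=1}^N(\Gamma_0\bH^n+\Gamma_n\bH).
$$
Now $\Pi^\perp\bA=\Gamma^\perp\bA+\sum_n(\Gamma_n-\Pi_n)\bA$. Let $\bE^n$ be $(\Gamma_n-\Pi_n)\bA$ minus the sum over scales of $2^{N+2}\tau(\Gamma_0\bH^n+\Gamma_n\bH)$. The first term has matricization $P_n^\perp A_{(n)}Q_n^\perp P_{-n}$ and is bounded by \eqref{eq:nuc}. The others were bounded above. The last claim holds because the Euclidean norm of a matrix is at most its trace norm.
\end{proof}

\section{Exact Recovery}
\label{sec:rec}

We now bring in the sample. For a batch of $b$ independent uniform positions, let $\calS\bZ=\frac Db\sum_j\bZ_{\omega_j}e_{\omega_j}$. Put $\eps=\sqrt{d/b}$ and $L=\ell+\ln(1/\eps)$. We assume that $\eps\le1$ and
\begin{equation}\label{eq:eps}
\eps\,\mu^{N/2}L^{N+4}\le c_0,
\end{equation}
where $c_0$ is small enough in terms of $N$. We call an event \emph{very likely} if it fails with probability at most $e^{-\beta L}$, where $\beta$ can be made as large as we wish by adjusting $c_0$ and the constants $C$. An intersection of $CL^2$ very likely events is very likely.

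\subsection{Sampling the Nonlinear Remainder}

Fix a scale. We regard $f(\theta)=\sqrt DF(\theta)$ and $h(\theta)=\sqrt DH(\theta)$ as functions of the position $\omega$. Let $\nu$ be the uniform measure on positions and $\hat\nu$ the empirical measure of the batch. We use the same symbols for averages, so that $\nu(h(\theta)^2)=\|H(\theta)\|_2^2$.

Let $g=(g_0,\dots,g_N)\in\R^d$ have independent centered Gaussian entries, of variance $1/d$ in the core block and $r_n/d$ in block $n$. Expanding the product writes $f(\theta)$ as a sum of $2^{N+1}$ \emph{terms}, each multilinear in a subset of the blocks. Those of degree at least two make up $h(\theta)$.

\begin{lemma}\label{lem:gauss}
{\rm(a)} At every position, each term of $f(g)$ has second moment at most $\mu^N$. Each term of $f(\theta)$ of degree $k$ is at most $\mu^{N/2}(d\,\Theta(\theta))^{k/2}$ in absolute value.

{\rm(b)} For admissible $\theta$ and $0<\eta\le1$,
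$$
\E\|H(\theta+\eta g)-H(\theta)-H(\eta g)\|_2^2\le C\eta^2\Theta(\theta).
$$
\end{lemma}
\begin{proof}
Consider a term which uses $g_n$ for $n\in S$ and $U_n$ for $n\notin S$. If its core is $\bC$, its second moment is $D\prod_{n\in S}(r_n/d)$ times the squared norm of an $([N]\setminus S)$-slice of $\bT_\tau$. This is at most $\mu$, because $r_n/d\le1/p_n$. If its core is $g_0$, Lemma \ref{lem:basic}(b) bounds its second moment by
$$
\frac Dd\prod_{n\in S}\frac{r_n^2}d\prod_{n\notin S}\frac{\mu r_n}{p_n}\le\frac{\mu^N}d\prod_nr_n\le\mu^N .
$$
In coordinates for which $g$ is standard, this second moment is the sum of the squared coefficients of the term, and $\theta$ has squared length at most $d\,\Theta(\theta)$. The Cauchy--Schwarz inequality completes (a).

The tensor in (b) is a sum of at most $3^{N+1}$ products, each containing a block of $\theta$ and a block of $\eta g$. Each product is obtained from one of $\bB_0$, $\bC\times_nB_n$ and $g_0\times_nB_n$ by applying factors in the remaining modes and multiplying by a positive power of $\eta$. All three tensors have mean squared norm at most $\Theta(\theta)$. For the last one, this follows from $\prod_{k\ne n}r_k/d\le1/r_n$. Each remaining factor multiplies the mean squared norm by at most $4$, since $\|U_k\|_\Sp\le1$, $\|B_k\|_\Sp\le2$ and $\E g_k\trans g_k=(p_kr_k/d)I\preceq I$.
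\end{proof}

The following estimate is the main step in the proof.

\begin{proposition}\label{prop:key}
Fix $\bZ$ with $\|\bZ\|_{\max}\le D^{-1/2}$ and let $\bX=(\calS-I)\bZ$. It is very likely that
$$
|\lb\bX,H(\theta)\rb|\le C\eps L^3\,\Theta(\theta)
$$
for all admissible $\theta$ with $\|f(\theta)\|_{\max}\le1/\eps$.
\end{proposition}
\begin{proof}
With $z=\sqrt D\bZ$ we have $|z|\le1$ and $\lb\bX,H(\theta)\rb=(\hat\nu-\nu)(z\,h(\theta))$.

If $\Theta(\theta)\le1/d$, then $\theta$ is admissible, and $\|f(\theta)\|_{\max}\le1/\eps$ by Lemma \ref{lem:gauss}(a). For $\Theta(\theta)=1/d$, the function $x\mapsto x^{-2}\lb\bX,H(x\theta)\rb$ is a polynomial of degree less than $N$. Its maximum modulus on $[0,1]$ is at most $C$ times that on $[\frac12,1]$. It therefore suffices to treat $\Theta(\theta)\ge1/(4d)$. We round $\Theta(\theta)$ up to a power of two $\vartheta$, which takes at most $CL$ values.

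\medskip\noindent\emph{Step 1: splitting by rank.} Let $s_0$ be the largest power of two not exceeding $1/\max_nr_n$. Let $s$ range over the powers of two in $[s_0,1]$, so that $sd\ge1$. Obtain $\theta^s$ from $\theta$ by deleting from each $B_n$, $n\ge1$, the singular values which are at most $\sqrt{\vartheta/s}$. This multiplies $B_n$ on the left by a projection, so it preserves admissibility and does not increase $\Theta$.

Since $\|B_n\|_2^2\le r_n\vartheta$, the truncated matrix has rank less than $sr_n$. In particular $h(\theta^{s_0})=0$. With the convention that $\theta^s=\theta$ for $s=2$, we get
$$
h(\theta)=\sum_sh_s,\qquad h_s=h(\theta^{2s})-h(\theta^s).
$$
Put $u_s=\min\{1,\vartheta/s\}$. The factor blocks of $\theta^{2s}$ and $\theta^s$ differ by at most $2\sqrt{u_s}$ in spectral norm. Changing them one at a time and using \eqref{eq:Psi} gives
\begin{equation}\label{eq:var}
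\nu(h_s^2)\le C\vartheta u_s .
\end{equation}

\medskip\noindent\emph{Step 2: small values.} Write $[x]_a$ for the number $x$ clipped to $[-a,a]$, and fix $\vartheta$ and $s$. Each term of $h(\theta^{2s})$ or $h(\theta^s)$ contains at least one truncated factor $B_n$. Write every such factor as a product with inner dimension $\min\{r_n,\lfloor2sr_n\rfloor\}$, and absorb the right singular vectors into the core. The core then has at most $2s\prod_nr_n$ entries.

Thus $h_s$ is a function of at most $Csd$ parameters in $[-3,3]$, with Lipschitz constant $D^C$. The set of all possible $h_s$ therefore contains an $\eps\vartheta$-net in the maximum norm with at most $\exp(CsdL)$ elements. Apply Bernstein's inequality (A2) to each element, using \eqref{eq:var}. It is very likely that, for all $\vartheta$, $s$ and $h_s$,
\begin{equation}\label{eq:light}
\big|(\hat\nu-\nu)(z[h_s]_{u_s/\eps})\big|\le C\Big(\sqrt{\vartheta u_s\frac{sdL}b}+\frac{u_s}\eps\frac{sdL}b+\eps\vartheta\Big)\le C\eps L\vartheta .
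\end{equation}

\medskip\noindent\emph{Step 3: counting large values.} We claim that the following is very likely. For all $\vartheta$, $s$ and $h_s$, and every power of two $u\in[u_s,1]$,
\begin{equation}\label{eq:heavy}
(\nu+\hat\nu)\{|h_s|>u/\eps\}\le C\eps^2L\vartheta/u .
\end{equation}
For $\nu$ this follows from \eqref{eq:var} and Chebyshev's inequality. For $\hat\nu$, fix one of the at most $CL$ values of $u$ and put $\eta=\sqrt u$. For $\xi=(\xi_1,\xi_2)\in\R^{2d}$, define the set of positions
$$
E_\xi=\{\omega:\ |h(\xi_1)_\omega-h(\xi_2)_\omega|>u/(2\eps)\}.
$$
Let $g'$ be an independent copy of $g$. Let $\pi$ be the law of $(\eta g,\eta g')$, which does not depend on $\theta$, and let $\pi'$ be the law of $(\theta^{2s}+\eta g,\theta^s+\eta g')$. Then ${\rm KL}(\pi'\|\pi)\le d\vartheta/u$, and $d\vartheta/u\ge1/4$. By (A4), it is very likely that for all such $\pi'$,
\begin{equation}\label{eq:pb}
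\E_{\pi'}\hat\nu(E_\xi)\le2\,\E_{\pi'}\nu(E_\xi)+C\eps^2L\vartheta/u .
\end{equation}

Under $\pi'$, the difference $h(\xi_1)_\omega-h(\xi_2)_\omega$ is a Gaussian polynomial of degree at most $N+1$. Its mean is $h_s(\omega)$, because $h$ is affine in each block. By (A3), if $|h_s(\omega)|>u/\eps$ then $\omega\in E_\xi$ with probability at least $c$. So the left side of \eqref{eq:pb} is at least $c\,\hat\nu\{|h_s|>u/\eps\}$.

To bound the right side, write $h(\xi_1)-h(\xi_2)=w+h(\eta g)-h(\eta g')$. By \eqref{eq:var} and Lemma \ref{lem:gauss}(b), $\E\,\nu(w^2)\le C\vartheta u$. Hence
$$
\E\,\nu\{|w|>u/(4\eps)\}\le C\eps^2\vartheta/u .
$$
Every term of $h$ has degree at least two, and $\eta\le1$. So by Lemma \ref{lem:gauss}(a), $h(\eta g)_\omega$ has $L_2$ norm at most $C\mu^{N/2}u$. By (A3) with $q=CL$ and by \eqref{eq:eps}, it exceeds $u/(8\eps)$ in absolute value with probability at most $e^{-q}\le\eps^2/(4d)\le\eps^2\vartheta/u$. The same holds for $g'$. Thus $\E_{\pi'}\nu(E_\xi)\le C\eps^2\vartheta/u$, which proves \eqref{eq:heavy}.

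\medskip\noindent\emph{Step 4: the linear part.} For a uniform position $\omega$, consider the quadratic form $\theta\mapsto(f'(0)\theta)_\omega^2$. Its mean is $\|F'(0)\theta\|_2^2\le(N+1)\Theta(\theta)$. By Lemma \ref{lem:gauss}(a), it never exceeds $C\mu^Nd\,\Theta(\theta)$. Apply (A2) to its empirical average, in a basis which is orthonormal for $\Theta$, with $a,v\le C\mu^N\eps^2$. It is very likely that, for all $\theta$,
\begin{equation}\label{eq:lin}
(\nu+\hat\nu)\big((f'(0)\theta)^2\big)\le C\,\Theta(\theta).
\end{equation}

\medskip\noindent\emph{Step 5: summing up.} Define $y$ by
$$
h(\theta)=\sum_s[h_s]_{u_s/\eps}+\sum_s\big([h_s]_{1/\eps}-[h_s]_{u_s/\eps}\big)+y .
$$
By \eqref{eq:light}, the first sum contributes at most $C\eps L^2\vartheta$ to $|(\hat\nu-\nu)(z\,h(\theta))|$. Term $s$ of the second sum is at most $\sum_u(u/\eps)\mathbf 1\{|h_s|>u/\eps\}$ in absolute value, where $u$ ranges over the powers of two in $[u_s,1]$. By \eqref{eq:heavy}, the second sum contributes at most $C\eps L^3\vartheta$.

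The function $y$ vanishes outside $E=\{\max_s|h_s|>1/\eps\}$, and \eqref{eq:heavy} gives $(\nu+\hat\nu)(E)\le C\eps^2L^2\vartheta$. Here we use the bound on the entries of $f(\theta)$. Together with $|f(0)|\le\sqrt\mu$, it gives $|y|\le CL/\eps+|f'(0)\theta|$. By the Cauchy--Schwarz inequality and \eqref{eq:lin},
$$
(\nu+\hat\nu)(|y|)\le C\eps L^3\vartheta+C\sqrt{\eps^2L^2\vartheta}\,\sqrt\vartheta\le C\eps L^3\vartheta .\qedhere
$$
\end{proof}

\subsection{The Dual Certificate}

We collect what a single batch provides.

\begin{lemma}\label{lem:batch}
Fix a tensor $\bZ$ and let $\bX=(\calS-I)\bZ$. The following events are very likely:
\begin{itemize}
\item[\rm(a)] $\Pi\calS\Pi\succeq\frac12\Pi$ and $\|\Pi\bX\|_{\max}\le\frac12\|\bZ\|_{\max}$;
\item[\rm(b)] $|\lb\bX,\Pi^\perp\bA\rb|\le C\eps L^5\sqrt D\,\|\bZ\|_{\max}\,\delta(\bA)$ for every atom $\bA$.
\end{itemize}
\end{lemma}
\begin{proof}
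By homogeneity we may assume that $\|\bZ\|_{\max}=D^{-1/2}$. Lemma \ref{lem:basic}(b) gives $(D/b)\|\Pi e_\omega\|_2^2\le\mu^N\eps^2$. Hence (A2) applies with $a,v\le2\mu^N\eps^2$, both to $\Pi\calS\Pi-\Pi$ and to each scalar $\sqrt D\lb\bX,\Pi e_\omega\rb$. With \eqref{eq:eps}, this proves (a).

Next, $X_{(n)}P_{-n}$ is the centered sum of $b$ independent copies of $(D/b)\bZ_\omega\,e_i(P_{-n}e_j)\trans$, where $(i,j)$ is the location of $\omega$ in the matricization. Both $p_n$ and $\prod_{k\ne n}r_k$ are at most $d/r_n$. So (A2) applies with
$$
v\le\frac1b\max\Big\{p_n,\prod_{k\ne n}r_k\Big\}\le\frac{\eps^2}{r_n},\qquad a\le\frac2b\Big(\mu^Np_n\prod_{k\ne n}r_k\Big)^{1/2}\le\frac{2\mu^{N/2}\eps^2}{r_n}.
$$
It is thus very likely that $\|X_{(n)}P_{-n}\|_\Sp\le C\eps L/\sqrt{r_n}$ for all $n$.

Now decompose $\Pi^\perp\bA$ as in Proposition \ref{prop:struct}. Duality of the trace and spectral norms gives $|\lb\bX,\bE^n\rb|\le C\eps L^3\delta(\bA)$. Since $\sqrt\mu\le1/\eps$, Proposition \ref{prop:key} applies at each scale. It bounds the remaining part by $C\eps L^3\sum_\tau\tau\Theta_\tau(\theta_\tau)\le C\eps L^5\delta(\bA)$.
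\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Take $b=\lceil C_1\mu^Nd\,\ell^{2N+8}\rceil$. Since $\mu\le D$, we have $L\le C\ell\ln C_1$, so \eqref{eq:eps} holds for a large enough constant $C_1$. By the assumption on $m$, the sample contains $K=\lceil5L\rceil$ disjoint batches. Let their operators be $\calS_1,\dots,\calS_K$, and define
$$
\bZ_0=\bG,\qquad\bX_k=(\calS_k-I)\bZ_{k-1},\qquad\bZ_k=-\Pi\bX_k,\qquad\bY'=\sum_{k=1}^K\calS_k\bZ_{k-1}.
$$
Then $\Pi\bY'=\bG-\bZ_K$ and $\Pi^\perp\bY'=\sum_k\Pi^\perp\bX_k$. Batch $k$ is independent of $\bZ_{k-1}$. So with probability at least $1-1/D$, the conclusions of Lemma \ref{lem:batch} hold at every step. We work on this event. By Lemma \ref{lem:basic}(c), $\sqrt D\|\bZ_k\|_{\max}\le2^{-k}C\ell\sqrt\mu$. Therefore, for every atom $\bA$,
$$
|\lb\bY',\Pi^\perp\bA\rb|\le C\eps\sqrt\mu\,L^6\delta(\bA).
$$

To remove the residual, let $\bY''=\calS_1(\Pi\calS_1\Pi)^{-1}\bZ_K$, with the inverse taken on the range of $\Pi$. The operator $\calS_1$ has norm at most $D$, and $2^{-K}\le\eps D^{-3}$. Thus $\|\bY''\|_2\le C\eps\ell\sqrt\mu\,D^{-2}$. By the last claim of Proposition \ref{prop:struct}, $\bY''$ obeys the same displayed bound as $\bY'$.

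The tensor $\bY=\bY'+\bY''$ is supported on the sample and satisfies $\Pi\bY=\bG$. By \eqref{eq:eps}, every atom satisfies
$$
\lb\bY,\bA\rb=\lb\bG,\bA\rb+\lb\bY,\Pi^\perp\bA\rb\le\gamma-\tfrac12\delta(\bA).
$$
Let $\bW=\sum_ic_i\bA_i$ be feasible for \eqref{eq:prog}, with atoms $\bA_i$ and $c_i\ge0$. Then
$$
\gamma=\lb\bY,\bT\rb=\lb\bY,\bW\rb\le\gamma\sum_ic_i-\frac12\sum_ic_i\delta(\bA_i).
$$
Use the last claim of Proposition \ref{prop:struct} again, and take the infimum over decompositions. This gives
$$
\Omega(\bW)\ge1+c\,\ell^{-2}D^{-1/2}\|\Pi^\perp\bW\|_2 .
$$
Since $\Omega(\bT)\le1$, the target is a solution, and every solution $\bW$ lies in the range of $\Pi$. Feasibility gives $\calS_1(\bW-\bT)=0$, so $\Pi\calS_1\Pi\succeq\frac12\Pi$ forces $\bW=\bT$.
\end{proof}

\section{Conclusion}
\label{sec:con}

We have shown that, for incoherent tensors of low multilinear rank, convexity costs at most a polylogarithmic factor in the number of entries needed for exact completion. Rotation invariance and the usual rank one atoms, by contrast, each cost a polynomial factor.

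Several questions remain. We have not optimized the powers of $\mu$ and of the logarithm, and we do not know whether the logarithmic dependence on the condition number can be removed. It would also be of interest to obtain optimal error rates under noise, and to determine the best dependence on the ranks among relaxations which can be solved in polynomial time.

\section*{Appendix}
\appendix
\section{Standard Inequalities}

\noindent\textbf{(A1) Spectral functions.} If $\varphi:\R\to\R$ is even and convex, then $M\mapsto\sum_a\varphi(\sigma_a(M))$ is convex. If $\varphi$ is also differentiable, its gradient is $\sum_a\varphi'(\sigma_a)u_av_a\trans$ \cite{Lewis}.

If $\varphi:[0,\infty)\to\R$ is $\lambda$-Lipschitz, then $M\mapsto\varphi((MM\trans)^{1/2})$ is $\sqrt2\lambda$-Lipschitz in the Euclidean norm. If also $\varphi(0)=0$, then $M\mapsto\sum_a\varphi(\sigma_a)u_av_a\trans$ is $\lambda$-Lipschitz. Indeed, for symmetric matrices $X,Y$ with eigenpairs $(x_i,u_i)$ and $(y_j,v_j)$,
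$$
\|\varphi(X)-\varphi(Y)\|_2^2=\sum_{i,j}(\varphi(x_i)-\varphi(y_j))^2\lb u_i,v_j\rb^2\le\lambda^2\|X-Y\|_2^2 .
$$
Apply this to the dilation $\left(\begin{smallmatrix}0&M\\M\trans&0\end{smallmatrix}\right)$, with the even and the odd extension of $\varphi$.

\medskip\noindent\textbf{(A2) Bernstein's inequality} \cite{Tropp}. Let $M_j$ be independent centered $k_1\times k_2$ random matrices with $\|M_j\|_\Sp\le a$. Suppose that $\sum_j\E M_jM_j\trans$ and $\sum_j\E M_j\trans M_j$ have spectral norm at most $v$. Then $\|\sum_jM_j\|_\Sp\le\sqrt{2vx}+ax$ with probability at least $1-(k_1+k_2)e^{-x}$.

\medskip\noindent\textbf{(A3) Gaussian polynomials} \cite{Janson}. A polynomial $Y$ of degree at most $k$ in Gaussian variables satisfies $\|Y\|_{L_q}\le(q-1)^{k/2}\|Y\|_{L_2}$ for $q\ge2$. By Markov's inequality, $|Y|>e\,q^{k/2}\|Y\|_{L_2}$ with probability at most $e^{-q}$. By the Paley--Zygmund inequality, $|Y|\ge\frac12|\E Y|$ with probability at least $\frac9{16}9^{-k}$.

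\medskip\noindent\textbf{(A4) Change of measure} \cite{Catoni}. Let $(E_\xi)$ be a measurable family of sets of positions and let $\pi$ be a law on $\xi$, both chosen before the batch. With probability at least $1-e^{-x}$, every law $\pi'$ satisfies
$$
\E_{\pi'}\hat\nu(E_\xi)\le2\,\E_{\pi'}\nu(E_\xi)+\frac{{\rm KL}(\pi'\|\pi)+x}b .
$$
Indeed, for each $\xi$ the variable $\exp(b\hat\nu(E_\xi)-2b\nu(E_\xi))$ has mean at most one. Integrate it against $\pi$, apply Markov's inequality, and use $\E_{\pi'}\varphi\le{\rm KL}(\pi'\|\pi)+\ln\E_\pi e^\varphi$.

\end{document}
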